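# The Exact Value of Feedback in Neyman–Pearson Distributed Detection

Claude

*Autonomous unpublished manuscript*

**Abstract**—The effect of feedback on the Neyman–Pearson error exponent of a distributed detection system is studied without moment assumptions. Each of $n$ sensors reduces an i.i.d. observation to an $m$-ary message, and quantizers may depend on earlier messages. The outcome is governed by $\nu=\limsup_{t\to\infty}tP(X>t)$, where $X$ is the local log-likelihood ratio. If $\nu=0$, no interactive protocol improves on the parallel exponent. If $0<\nu<\infty$, feedback does improve on it. When $tP(X>t)$ converges, the exponent under sequential feedback is obtained in closed form and exceeds the parallel exponent at every test level. For systems polled in $r$ stages, the exact level at which the strong converse breaks down is found, and the whole exponent is determined for every $r$ if the tail is not too heavy.

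**Index Terms**—Distributed detection, feedback, quantization, error exponents, strong converse, compound Poisson inequalities.

## I. INTRODUCTION

IN a distributed detection system, $n$ sensors observe a source governed by one of two distributions, $P$ or $Q$, and each reports an $m$-ary message to a fusion center. In the parallel architecture, all quantizers are fixed beforehand. With feedback, a sensor may choose its quantizer after hearing other messages. We compare these architectures under the Neyman–Pearson criterion, which seeks the fastest decay of the type II error probability when the type I error probability is at most $\alpha$.

Let $D_m$ be the supremum of the divergence between the two output distributions of an $m$-ary quantizer. Tsitsiklis [12] showed that $D_m$ is the parallel error exponent if $X=\log(dP/dQ)$ has a finite second moment. Several authors have since found that feedback leaves this exponent unchanged. Shalaby and Papamarcou [10] treated finite alphabets, and Kreidl, Tsitsiklis, and Zoumpoulis [6] treated two-stage systems. Tay [11] covered sequential feedback under a second-moment condition, and two-message systems with full feedback under an exponential-moment condition. Hayashi [5] reached the same conclusion for adaptive channel discrimination, also under an exponential-moment condition.

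Chen and Papamarcou [1] examined parallel systems in the absence of such conditions. They isolated a regime, their Case B, in which the exponent is finite but depends on $\alpha$. There they obtained a lower bound $D_m\vee[\nu/\log(1/\alpha)]$, valid along a subsequence, and an upper bound of the form $\nu'/(1-\alpha)$. The upper bound rests on Markov's inequality, which does not require independent messages. This suggests a question that does not seem to have been raised: is part of the distance between the two bounds a real gain, available to a system with feedback?

We show that it is, and we compute the gain. Case B turns out to be the case $0<\nu<\infty$, where

$$\nu=\limsup_{t\to\infty}\,tP(X>t).$$

Put $\Delta=D_m-D_{m-1}$. If $tP(X>t)$ converges, the exponent under sequential feedback is

$$E_\infty(\alpha)=D_{m-1}+\frac{\Delta}{1-\alpha^{\Delta/\nu}}. \tag{1.1}$$

This exceeds the parallel exponent for every $\alpha\in(0,1)$. If instead $\nu=0$, we prove that no interaction of any kind helps. Thus, for sources with $D_m<\infty$, the moment hypotheses in the Neyman–Pearson results of [11] can be replaced by a condition that is necessary and sufficient.

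We then ask what each round of feedback contributes. Polling the sensors in $r$ stages achieves

$$E_r(\alpha)=D_{m-1}+\frac{\Delta}{1-\left(1-\dfrac{\Delta}{r\nu}\log\dfrac1\alpha\right)_+^{r}}. \tag{1.2}$$

We prove that the optimal $r$-stage exponent equals $D_m$ precisely when $\alpha\le e^{-r\nu/\Delta}$. We also prove that (1.2) is optimal for all $m$, $r$, and $\alpha$ if $\nu\le\Delta/12$. Some restriction is necessary, since (1.2) can be beaten when $\nu=\Delta$ and $r$ is large.

Our schemes are a form of bold play in the sense of Dubins and Savage [2]. Wagner, Shende, and Altuğ [14] used that idea to improve second-order coding rates by feedback; here it acts on the first-order term. The converse for finitely many stages builds on the Poisson case of Samuels' inequality, recently proved by Ling [7].

Section II describes the model, and Section III treats the case $\nu=0$. Formula (1.1) is proved in Section IV. Section V prepares for the converse to (1.2), which is given in Section VI, and Section VII lists what remains open. Two lemmas are proved in Appendix A. Appendix B contains the counterexample for $\nu=\Delta$.

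## II. GENERAL BACKGROUND

### A. Observational Model and Architectures

The observations $Y_1,\ldots,Y_n$ are i.i.d., with law $P$ under $H_0$ and $Q$ under $H_1$. Probabilities and expectations refer to $H_0$ unless stated otherwise. Logarithms are natural, and $m\ge2$ is fixed.

**Assumption 1:** The laws $P$ and $Q$ have the same null sets.

For a set $B$ with $P(B)>0$, let $\ell(B)=\log[P(B)/Q(B)]$. A $k$-ary quantizer $g$ is a partition of the observation space into at most $k$ cells, and $X_g$ is the value of $\ell$ on the observed cell. We write

$$D_k=\sup_{g\ k\text{-ary}}E[X_g],\qquad D_1=0.$$

Private randomization is regarded as part of the observation. Our converse bounds are uniform over systems, so common randomness can be handled by conditioning.

We consider three architectures.

1) An *$r$-stage system* polls the $n$ sensors in $r$ successive groups, and each sensor sends one $m$-ary message. The size of a group and its quantizers may depend on all messages from earlier groups. The parallel system has $r=1$.

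2) A *sequential system*, indexed by $r=\infty$, polls the sensors one at a time in the same way.

3) An *interactive system* may poll a sensor repeatedly. The next sensor, its alphabet, and its quantizer depend on all earlier messages. The product of the alphabet sizes used by any one sensor is at most $m$.

The third class contains the first two, as well as the two-message architectures of [11] with finite message alphabets.

### B. Error Exponents

Let $\beta_n(\alpha)$ be the infimum of the type II error probability over a given architecture. The upper and lower limits of $-n^{-1}\log\beta_n(\alpha)$ are denoted by $\overline e_r(\alpha)$ and $\underline e_r(\alpha)$, and by $e_r(\alpha)$ when they agree. By Stein's lemma, both are at least $D_m$.

Let $S_n$ be the log-likelihood ratio of all the messages. A change of measure gives two standard implications:

$$P(S_n>t)\ge1-\alpha\text{ for some system}\ \Longrightarrow\ \beta_n(\alpha)\le e^{-t}, \tag{2.1}$$

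$$P(S_n\le t)\ge\alpha+\delta\text{ for every system}\ \Longrightarrow\ \beta_n(\alpha)\ge\delta e^{-t}. \tag{2.2}$$

### C. Cells of Small Probability

Since $\ell(\{X>t\})\ge t$, we have $D_m\ge\nu$. All exponents are therefore infinite if $\nu=\infty$, and we exclude this case.

**Assumption 2:** $\nu<\infty$.

We call the tail *regular* if $tP(X>t)\to\nu$. Define

$$\omega(\eta)=\sup\{P(B)|\ell(B)|:0<P(B)\le\eta\},$$

and set $c_0=0$ and $c_k=\Delta+(k-1)\nu$ for $k\ge1$.

**Lemma 1:**

a) As $t\to\infty$, $\sup_gP(X_g\ge t)\le(\nu+o(1))/t$. Moreover, $\omega(1)<\infty$ and $\omega(0+)\le\nu$.

b) $D_k+\nu\le D_{k+1}<\infty$ for every $k\ge1$.

c) There is a constant $C$ with the following property. Given $\epsilon>0$, for all large $t$, every $m$-ary quantizer for which $X_g$ takes exactly $k$ values above $t$ satisfies

$$E[X_g;X_g\le t]\le D_m-c_k+\epsilon,\qquad E[X_g^2;X_g\le t]\le Ct.$$

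*Proof:* a) If $\ell(B)\ge t$, then

$$P(B)\le P(X>t-\sqrt t)+e^{t-\sqrt t}Q(B)\le P(X>t-\sqrt t)+e^{-\sqrt t}.$$

Taking $B=\{X_g\ge t\}$ gives the first claim. Taking $t=\ell(B)$ shows that $P(B)\ell(B)\le\nu+o(1)$ as $\ell(B)\to\infty$. Together with $\ell(B)\ge\log P(B)$, this gives the claims about $\omega$.

b) We have $D_k\le k\omega(1)$. Given a $k$-ary quantizer, make $\{X>t\}$ a new cell. As $t\to\infty$, the contributions of the old cells to the divergence converge to their original values. The new cell contributes at least $tP(X>t)$.

c) For the first bound we may assume $k\ge1$. The set $B=\{X_g>t\}$ satisfies $Q(B)\le P(B)\to0$, uniformly in $g$. Some other cell $B'$ has $P(B')\ge1/(2m)$. Then $|\ell(B')|\le2m\omega(1)$, so $Q(B')$ is also bounded away from zero. Merging $B$ into $B'$ changes the contribution of $B'$ by $o(1)$ and leaves at most $m-k$ cells. The first bound follows because $D_{m-k}\le D_m-c_k$ by b).

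In the second bound, positive values contribute at most $tm\omega(1)$. Negative values contribute at most $m\sup_{0<p\le1}p\log^2p$. $\square$

Part a) also shows that the divergence of the binary quantizer with threshold $t$ has upper limit $\nu$. Hence Case B of [1] is exactly the case $0<\nu<\infty$.

## III. INTERACTIVE SYSTEMS WHEN $\nu=0$

**Theorem 1:** If $\nu=0$, the error exponent of interactive systems is $D_m$ for every $\alpha\in(0,1)$.

*Proof:* Given the messages sent so far, the observations remain independent, and $Y_i$ is conditioned to lie in some set $B_i$. At the end of the protocol, $S_n=\sum_i\ell(B_i)$.

Let $k_i$ be the remaining budget of sensor $i$. It starts at $m$, and a message with alphabet size $a\ge2$ changes it to $\lfloor k_i/a\rfloor\ge1$. Such a message splits $B_i$ into at most $a$ cells, so $k_i/P(B_i)$ is a supermartingale. The final sets thus satisfy $E[1/P(B_i)]\le m$.

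Fix $\eta>0$ and put $\ell_\eta(B)=\ell(B)\mathbf 1\{P(B)>\eta\}$. Then $|\ell_\eta|\le\omega(1)/\eta$ and $|\ell(B)-\ell_\eta(B)|\le\omega(\eta)/P(B)$. Consequently,

$$E\Big|S_n-\sum_i\ell_\eta(B_i)\Big|\le nm\,\omega(\eta). \tag{3.1}$$

Let $v(B,k)$ be the supremum of $\sum_{B'}P(B'|B)\ell_\eta(B')$ over partitions of $B$ into at most $k$ cells $B'$. Partitions of the subcells of $B$ combine into a partition of $B$, so $\sum_iv(B_i,k_i)$ is a supermartingale. Its initial value is at most $n(D_m+m\omega(\eta))$, and its final value is at least $\sum_i\ell_\eta(B_i)$. It makes at most $n\log_2m$ steps, each of size at most $2\omega(1)/\eta$.

Azuma's inequality, together with Markov's inequality applied to (3.1), now gives

$$P\big(S_n>n(D_m+m\omega(\eta)+2\epsilon)\big)\le m\omega(\eta)/\epsilon+o(1),$$

uniformly over systems. Since $\omega(0+)=0$, the theorem follows from (2.2). $\square$

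In the rest of the paper, $\nu>0$. By Lemma 1 b),

$$\kappa=\nu/\Delta\in(0,1].$$

## IV. SEQUENTIAL FEEDBACK

### A. Gap and Stake

Suppose that a system aims at the exponent $D_m+u$, where $u>0$. After $N$ sensors have reported, with total log-likelihood ratio $S_N$, define the *gap* $y$ and the *stake* $s$ by

$$y=u+\frac{ND_m-S_N}{n},\qquad s=\Delta\Big(1-\frac Nn\Big).$$

Thus each sensor holds a stake $\Delta/n$. The pair $(s,y)$ starts at $(\Delta,u)$, and the final gap is positive exactly when $S_n<n(D_m+u)$.

For $y>0$, let

$$V_r(s,y)=\exp\Big\{-r\kappa\Big[1-\Big(\frac y{y+s}\Big)^{1/r}\Big]\Big\},\qquad V_\infty(s,y)=\Big(\frac y{y+s}\Big)^{\kappa}.$$

Both functions are set to zero for $y\le0$. For every $r\le\infty$ and $u>0$, a direct calculation shows that

$$V_r(\Delta,u)-\alpha\quad\text{has the sign of}\quad D_m+u-E_r(\alpha). \tag{4.1}$$

### B. Achievability

**Lemma 2:** If the tail is regular, then $\underline e_r(\alpha)\ge E_r(\alpha)$ for all $r\le\infty$.

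*Proof:* Fix $\epsilon>0$. Choose an $m$-ary quantizer $g'$ and an $(m-1)$-ary quantizer $g$ whose divergences are within $\epsilon/2$ of $D_m$ and $D_{m-1}$, respectively. The *alarm quantizer of height $x$* sends a special symbol if $X>nx$, and otherwise applies $g$.

An alarm has log-likelihood ratio at least $nx$. The log-likelihood ratios of the other symbols converge to those of $g$. Hence, if a group of total stake $f$ uses this quantizer, the number $J$ of alarms is asymptotically Poisson with mean $\kappa f/x$, and the gap increases by at most $f-xJ$ plus an error term. A group using $g'$ contributes only an error term. By the law of large numbers, the errors from a bounded number of groups add up to less than $\epsilon$ with probability tending to one.

Starting from $(s,y)$, put

$$y_j=y\Big(\frac{y+s}y\Big)^{j/r},\qquad 0\le j\le r,$$

and give group $j$ the stake $y_j-y_{j-1}$. If no alarm has yet occurred, this group uses height $y_j$. Otherwise it uses $g'$. Apart from the errors, a single alarm makes the gap nonpositive. The probability of no alarm tends to

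$$\exp\Big\{-\kappa\sum_{j=1}^r\Big(1-\frac{y_{j-1}}{y_j}\Big)\Big\}=V_r(s,y). \tag{4.2}$$

Take $(s,y)=(\Delta,u)$, apply (2.1) and (4.1), and let $\epsilon\to0$. The case $r=\infty$ follows because $E_r\to E_\infty$. $\square$

This scheme uses fixed group sizes and feeds back only one bit per stage.

### C. The Converse

A quantizer may devote several symbols to alarms. We call a finite set $A=\{x_1<\cdots<x_k\}$ of positive heights a *ladder*. For a function $\phi$ with $\phi(0)=0$, define

$$R_A\phi=\sum_{j=1}^k\frac{\phi(x_j)-\phi(x_{j-1})}{x_j}=\sum_{j=1}^k\phi(x_j)\Big(\frac1{x_j}-\frac1{x_{j+1}}\Big),$$

where $x_0=0$ and $x_{k+1}=\infty$.

**Lemma 3:** Let $L,\lambda>0$, let $A$ be nonempty, and let $\phi$ be nondecreasing with values in $[0,1]$. Suppose that

$$\phi(x)\le\frac xL\quad\text{and}\quad\phi(x)\Big(\frac1x-\frac1L\Big)\le\lambda\qquad(x\in A). \tag{4.3}$$

Then $R_A\phi\le1/L+(|A|-1)\lambda$. The conclusion is strict if $|A|\ge2$ and the second inequality in (4.3) is strict throughout $A$.

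*Proof:* The first expression for $R_A\phi$ gives

$$R_A\phi\le\frac{\phi(x_k)}L+\sum_{j=1}^k\phi(x_j)\Big(\frac1{x_j}-\frac1L\Big)_+.$$

The first term and the term $j=k$ add up to $\phi(x_k)/(x_k\wedge L)\le1/L$. Each remaining term is at most $\lambda$, and is less than $\lambda$ in the strict case. $\square$

**Theorem 2:** For every $\alpha\in(0,1)$, we have $\overline e_\infty(\alpha)\le E_\infty(\alpha)$. If the tail is regular, then

$$e_\infty(\alpha)=D_{m-1}+\frac{\Delta}{1-\alpha^{\Delta/\nu}}.$$

*Proof:* By Lemma 2, only the upper bound is needed. Write $V=V_\infty$, and let subscripts $s$ and $y$ denote partial derivatives.

*Step 1. A Differential Inequality:* Fix $s,y>0$, and put

$$\phi(x)=1-\frac{V(s,y-x)}{V(s,y)},\qquad\lambda=\frac{V_y}V(s,y).$$

Since $V(s,\cdot)$ is concave on $[0,\infty)$ and vanishes at zero, $\phi(x)\le x/y$. Also, $y^2V_y/V=\kappa sy/(y+s)$ increases with $y$. For $x<y$, this gives

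$$\phi(x)\le\log\frac{V(s,y)}{V(s,y-x)}\le\lambda y^2\Big(\frac1{y-x}-\frac1y\Big)=\frac{\lambda xy}{y-x}.$$

Thus (4.3) holds with $L=y$. Since $\Delta(V_y-V_s)/V=\nu/y$, Lemma 3 yields

$$c_{|A|}V_y-\Delta V_s\ge\nu R_A\big[V(s,y)-V(s,y-\cdot)\big]. \tag{4.4}$$

This also holds for the empty ladder, since $V_s\le0$, and for $y<0$, where both sides vanish.

*Step 2. Smoothing:* Let $\psi$ be a smooth probability density supported in $[0,\delta]$, and set

$$U(s,y)=\int V(s+\delta,y-z)\psi(z)\,dz.$$

For fixed $A$, (4.4) is linear and translation invariant, and $V(s,\cdot)$ is absolutely continuous. Hence $U$ satisfies (4.4) everywhere. Furthermore, $U$ is nondecreasing in $y$, has bounded first and second derivatives, and satisfies $0\le U\le\mathbf 1\{y>0\}$.

*Step 3. One Sensor:* Fix $\epsilon>0$ and a quantizer $g$. Let $Z=X_g/n$, and let $A$ be the set of values of $Z$ above $\epsilon$. Now put $\phi(x)=U(s,y)-U(s,y-x)$. Since $E|Z|\le m\omega(1)/n$, Taylor's theorem gives

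$$nE\Big[U\Big(s-\frac\Delta n,\,y+\frac{D_m}n-Z\Big)-U(s,y)\Big]=D_mU_y-\Delta U_s-nE[\phi(Z)]+O(1/n). \tag{4.5}$$

For large $n$, Lemma 1 c) with $t=\epsilon n$ gives

$$nE[\phi(Z);Z\le\epsilon]\le(D_m-c_{|A|})U_y+O(\epsilon).$$

Summation by parts and Lemma 1 a) give

$$nE[\phi(Z);Z>\epsilon]\le(\nu+\epsilon^2)R_A\phi\le\nu R_A\phi+\epsilon,$$

because $R_A\phi\le1/\epsilon$. By (4.4), the left side of (4.5) is therefore at least $-C_\delta\epsilon$ for all large $n$, uniformly in $s$, $y$, and $g$.

*Step 4. Conclusion:* Apply Step 3 to each sensor, conditionally on the earlier messages, and sum. Every sequential system then satisfies

$$P\big(S_n<n(D_m+u)\big)\ge U(\Delta,u)-C_\delta\epsilon.$$

Let $n\to\infty$, then $\epsilon\to0$, and then $\delta\to0$. The lower bound tends to $V_\infty(\Delta,u)$, and (2.2) and (4.1) complete the proof. $\square$

## V. FINITELY MANY STAGES: PRELIMINARIES

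### A. Poisson Description of a Stage

A *design* assigns weights $w_A\ge0$ to finitely many nonempty ladders. Put

$$\mu=\sum_Aw_A,\qquad K=\sum_A(|A|-1)w_A.$$

Let $T$ be the compound Poisson variable to which ladder $A$ contributes jumps of size $x_j$ at rate $w_A(1/x_j-1/x_{j+1})$. Then $E[T]\le\mu+K$. A design is *simple* if only singletons have positive weight, in which case $K=0$ and $E[T]=\mu$.

**Lemma 4:** Let $\delta>0$, and let $n$ be sufficiently large. For any group of sensors with fixed quantizers, there are a design and a coupling with the following properties. The number $f=\mu/\kappa$ is at most the stake of the group, and with probability at least $1-\delta$ the group increases the gap by at least $f+K-T-\delta$. If $m=2$, the design is simple.

*Proof:* Fix $\epsilon>0$. For each sensor, let $A_i$ be the set of values of $Z_i=X_{g_i}/n$ above $\epsilon$. Give each nonempty $A_i$ the weight $\nu/n$. Then $f$ is the stake of these sensors, and $\sum_ic_{|A_i|}/n=f+K$. For large $n$, Lemma 1 a) implies $|A_i|\le m-1$.

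By Lemma 1 c), the variable $\sum_i(D_m/n-Z_i\mathbf 1\{Z_i\le\epsilon\})$ has mean at least $f+K-\epsilon$ and variance at most $C\epsilon$.

By Lemma 1 a), $Z_i\mathbf 1\{Z_i>\epsilon\}$ is stochastically dominated by the variable on $A_i\cup\{0\}$ whose probability of being at least $x\in A_i$ is $(\nu+\epsilon^2)/(nx)$. Replacing $\nu+\epsilon^2$ by $\nu$ changes this law by at most $\epsilon/n$ in total variation. Passing to the compound Poisson law with the same rates changes it by at most $(\nu/n\epsilon)^2$. Sum these errors, apply Chebyshev's inequality, and take $\epsilon$ small. $\square$

**Corollary 1:** Let $W_0=\mathbf 1\{y>0\}$. Let $W_1,\ldots,W_r$ take values in $[0,1]$, vanish for $y\le0$, and be nonincreasing in $s$ and nondecreasing in $y$. Suppose that

$$E\big[W_{j-1}(s-f,\,y+f+K-T)\big]\ge W_j(s,y) \tag{5.1}$$

for $1\le j\le r$, $y>0$, and all designs with $f=\mu/\kappa\le s$. Then $W_r(\Delta,u)>\alpha$ implies $\overline e_r(\alpha)\le D_m+u$. If $m=2$, only simple designs need be checked.

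*Proof:* By Lemma 4 and induction on $j$, a system in state $(s,y)$ with $j$ stages left ends with a positive gap with probability at least $W_j(s,y-j\delta)-j\delta$. Start from the gap $u+r\delta$, apply (2.2), and let $\delta\to0$. $\square$

### B. Two Compound Poisson Inequalities

In the next two lemmas, $T$ is any compound Poisson variable with finitely many positive jump sizes and mean $\mu$. Both lemmas are proved in Appendix A.

**Lemma 5:** Let $\theta>0$ and $M=E[\theta-T\mid T<\theta]$. Then

$$P(T<\theta)\ge\exp\{(\theta-\mu)/M-1\}.$$

In particular, $P(T<\theta)\ge e^{-\mu/\theta}$ if $\mu\le\theta$.

The second assertion is the Poisson limit of Samuels' inequality [7]. At $\theta=\mu$ it gives Feige's constant $1/e$, established in [3] and [9]. Our proof was suggested by the method of successive moves in [4] and [8], and no novelty is claimed for this lemma.

Lemma 5 deals with a threshold payoff. When further stages remain, the size of the gap also matters, and we need a fractional moment.

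**Lemma 6:** If $\mu\le1/4$, then $E[(1-T)_+^{1/4}]\ge e^{-\mu}$.

### C. A Class of Payoffs

Let $h$ vanish on $(-\infty,0]$ and be positive and continuously differentiable on $(0,\infty)$. Put $\gamma(y)=yh'(y)/h(y)$. We call $h$ *$c$-admissible* if $0\le\gamma\le c$ and $y\gamma(y)$ is nondecreasing. Integrating $h'/h$ then gives, for $0<y\le\theta$,

$$\frac{h(y)}{h(\theta)}\ge\Big(\frac y\theta\Big)^c,\qquad\frac{h(y)}{h(\theta)}\ge\exp\Big\{-\gamma(\theta)\frac{\theta-y}y\Big\}. \tag{5.2}$$

The function $\mathbf 1\{y>0\}$ is $0$-admissible. The function $V_j(s,\cdot)$ is $\kappa$-admissible, since in that case

$$\gamma(y)=\kappa\Big(\frac y{y+s}\Big)^{1/j}\frac s{y+s}.$$

## VI. FINITELY MANY STAGES: MAIN RESULT

The next lemma gives conditions under which the best use of a stage is a single alarm height that exactly closes the gap.

**Lemma 7:** The inequality

$$E[h(\theta+K-T)]\ge h(\theta)e^{-\mu/\theta} \tag{6.1}$$

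holds for $\theta>0$ in each of the following cases:

a) $h=\mathbf 1\{y>0\}$ and $\mu\le\theta$;

b) $h$ is $(1/12)$-admissible and $\mu\le\theta/12$;

c) $h$ is $(1/4)$-admissible, $\mu\le\theta/4$, and the design is simple.

*Proof:* Case c) follows from (5.2) and Lemma 6.

In case a), put $\Gamma(z)=e^{-z}$ and $z_1=1$. In case b), put $z_1=5/6$ and

$$\Gamma(z)=\begin{cases}e^{-z},&z\le1/12,\\ e^{-1/12}(13/12-z),&z>1/12.\end{cases}$$

In both cases, $\Gamma$ is positive, convex, and continuously differentiable on $[0,1]$. Also, $-\Gamma'\ge\Gamma$ and $1-z_1\ge2\sup\gamma$. We prove the stronger statement

$$E[h(\theta+K-T)]\ge h(\theta)\Gamma(z)\quad\text{whenever}\quad z=\mu/\theta\le1-\gamma(\theta). \tag{6.2}$$

*Step 1. The Range $z\ge z_1$:* By Lemma 5, $P(T<\mu+K)\ge1/e$. On this event, the argument of $h$ exceeds $(1-z)\theta$. This settles case a).

In case b), suppose first that $1-z\ge1/20$. By the first bound in (5.2), the left side of (6.2) is at least $e^{-1}20^{-1/12}h(\theta)>h(\theta)/4$, whereas $\Gamma(z)\le1/4$.

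Suppose next that $1-z<1/20$. The second bound in (5.2) shows that $h(y)\ge h(\theta)/e$ for all $y>\gamma(\theta)\theta$. The left side of (6.2) is thus at least $e^{-2}h(\theta)$, whereas $\Gamma(z)\le1/12+1/20<e^{-2}$.

*Step 2. Simple Designs:* Case a) is Lemma 5. In case b), the range $z\le1/4$ is covered by c). For $1/4\le z\le5/6$, use

$$y^{1/12}\ge\tfrac23\mathbf 1\{y>0.01\}+\tfrac13y\qquad(0\le y\le1).$$

This is clear for $y\le0.01$, and follows elsewhere by concavity from the values at $0.01$ and $1$. By (5.2) and Lemma 5,

$$\frac{E[h(\theta-T)]}{h(\theta)}\ge\frac23e^{-z/0.99}+\frac{1-z}3.$$

The right side is convex in $z$. At $z=1/4$ its value exceeds $0.7678$ and its slope exceeds $-0.86$. On the present range $\Gamma$ is affine, with $\Gamma(1/4)<0.7668$ and slope less than $-0.92$. Hence (6.2) holds.

*Step 3. A Minimal Counterexample:* Suppose that (6.2) fails for some design. Let $G$ be its finite set of heights, and let $\tau=\theta+K$. Subtracting from $\tau$ sums of elements of $G$, with repetitions and the empty sum allowed, produces finitely many positive numbers. Replace $\tau$ by the least of these at which (6.2) fails for some design with heights in $G$.

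Write $F(t)=E[h(t-T)]$. With $\tau$ fixed and $\theta=\tau-K$, minimize

$$\frac{F(\tau)}{h(\theta)\Gamma(\mu/\theta)}$$

over designs with heights in $G$ satisfying $\mu\le z_1(\tau-K)$. This set of weights is compact, and $\theta>0$ throughout it. By Step 1, the minimum is less than one and is attained with $z<z_1$. By Step 2, the minimizing design is not simple, and in particular $z>0$.

At the minimizer, write $\gamma=\gamma(\theta)$ and define

$$\phi(x)=1-\frac{F(\tau-x)}{F(\tau)},\qquad L=-\frac{\theta\,\Gamma(z)}{\Gamma'(z)}\le\theta,\qquad\lambda=\frac\gamma\theta+\frac zL.$$

The derivative of $\log F(\tau)$ with respect to $w_A$ is $-R_A\phi$. That of $\log[h(\theta)\Gamma(\mu/\theta)]$ is $-1/L-(|A|-1)\lambda$. Therefore

$$R_A\phi\le1/L+(|A|-1)\lambda,\quad\text{with equality if }w_A>0. \tag{6.3}$$

Taking singletons gives $\phi(x)\le x/L$ for all $x\in G$.

*Step 4. Elimination of Long Ladders:* We claim that

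$$\phi(x)(1/x-1/L)<\lambda\qquad(x\in G). \tag{6.4}$$

This is trivial for $x\ge L$, so let $x<L$.

Suppose that $x>\theta(1-z-\gamma)$. With $l=L/\theta\le1$, we have

$$\theta(1-z-\gamma)-L(1-\lambda L)=\theta(1-l)\big[1-z-\gamma(1+l)\big]\ge0,$$

because $1-z\ge2\gamma$. Thus $x>L(1-\lambda L)$, and the left side of (6.4) is at most $(1-x/L)/L<\lambda$.

Otherwise, put $\theta'=\theta-x$ and $z'=\mu/\theta'$. Then

$$\theta'\ge\mu+\gamma\theta\ge\mu+\gamma(\theta')\theta',$$

so $z'\le1-\gamma(\theta')$. The minimality of $\tau$ gives $F(\tau-x)\ge h(\theta')\Gamma(z')$, while $F(\tau)<h(\theta)\Gamma(z)$. By (5.2) and the convexity of $\Gamma$,

$$\phi(x)<\Big[1-\frac{h(\theta')}{h(\theta)}\Big]+\Big[1-\frac{\Gamma(z')}{\Gamma(z)}\Big]\le\frac{\gamma x}{\theta'}+\frac{\theta(z'-z)}L=\frac{\lambda\theta x}{\theta'}.$$

Since $1/x-1/L\le\theta'/(\theta x)$, we again obtain (6.4).

By Lemma 3, the inequality in (6.3) is strict whenever $|A|\ge2$. All such weights therefore vanish, and the minimizing design is simple. This is a contradiction. $\square$

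**Theorem 3:** Let $r$ be finite. Then $\overline e_r(\alpha)\le E_r(\alpha)$ under any one of the following conditions:

i) $\alpha\le e^{-r\kappa}$, or $r=1$;

ii) $\kappa\le1/12$;

iii) $m=2$ and $\kappa\le1/4$;

iv) $m=2$ and $r=2$.

If the tail is regular, then $e_r(\alpha)=E_r(\alpha)$ in each case.

*Proof:* In view of Lemma 2, Corollary 1, and (4.1), it suffices to verify (5.1) for suitable $W_j$. Put $\theta=y+f\le y+s$, so that

$$\mu/\theta=\kappa(1-y/\theta)\le\kappa.$$

Lemma 7 a) gives

$$P(\theta+K-T>0)\ge e^{-\kappa(1-y/\theta)}\ge V_1(s,y). \tag{6.5}$$

i) Take $W_j=e^{-(j-1)\kappa}V_1$ for $j\ge1$. Since $W_{j-1}\ge e^{-(j-1)\kappa}\mathbf 1\{y>0\}$, (5.1) follows from (6.5). Now $W_1=V_1$, and $W_r(\Delta,u)>e^{-r\kappa}$ for every $u>0$. These two facts give the two claims.

ii) and iii) Take $W_j=V_j$. The case $j=1$ is (6.5). For $j\ge2$, apply Lemma 7 b) or c) with $h=V_{j-1}(s-f,\cdot)$. The left side of (5.1) is at least

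$$\exp\Big\{-\kappa\Big[j-(j-1)\Big(\frac\theta{y+s}\Big)^{1/(j-1)}-\frac y\theta\Big]\Big\}.$$

By the arithmetic–geometric mean inequality, this is at least $V_j(s,y)$.

iv) Again take $W_j=V_j$. Only $j=2$ remains, and the design is simple. On $\{T<\theta\}$,

$$V_1(s-f,\theta-T)\ge\exp\Big\{-\kappa\Big(1-\frac{\theta-T}{y+s}\Big)\Big\}.$$

With $M\le\theta$ as in Lemma 5, we have $\theta-\mu=(1-\kappa)\theta+\kappa y\ge(1-\kappa)M+\kappa y$. Lemma 5 and Jensen's inequality bound the left side of (5.1) from below by

$$\exp\Big\{-\kappa\Big(2-\frac yM-\frac M{y+s}\Big)\Big\}\ge V_2(s,y).\qquad\square$$

**Corollary 2:** Suppose that the tail is regular. The $r$-stage exponent equals $D_m$ if and only if $\alpha\le e^{-r\nu/\Delta}$. Moreover, $e_\infty(\alpha)>e_1(\alpha)$ for every $\alpha\in(0,1)$.

*Proof:* Combine Lemma 2 with Theorems 2 and 3, and note that $(1-x)_+<e^{-x}$ for $x>0$. $\square$

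Regularity is not needed for feedback to help at some level.

**Corollary 3:** Among sources with $D_m<\infty$, interaction increases the upper error exponent at some level if and only if $\nu>0$. In that case, two stages suffice.

*Proof:* Necessity is Theorem 1. Let $\nu>0$ and $\alpha=e^{-\kappa}$, so that $e_1(\alpha)=D_m$ by Theorem 3. Choose $t_i\to\infty$ with $t_iP(X>t_i)\to\nu$. Put $x=\Delta/2$ and $n_i=\lceil t_i/x\rceil$. Along $n_i$, an alarm with threshold $t_i$ behaves as an alarm of height $x$ in Lemma 2.

Start from a gap $u<x$, and let a first group of stake $x-u$ use this alarm. If it raises none, let a second group of stake $x$ do the same; two alarms then close the gap. All other sensors use $g'$ and report in the second stage. The limiting probability of failure is at most

$$e^{-\kappa(1-u/x)}\,e^{-\kappa}(1+\kappa),$$

which is less than $\alpha$ for small $u>0$. Hence $\overline e_2(\alpha)\ge D_m+u$. $\square$

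*Example 1:* Take the Case B source of [1]: $P$ is uniform on $(0,1)$, and $Q(Y\le p)=e^{2-2/p}$. Then $X$ is decreasing in $Y$, and the tail is regular with $\nu=2$.

Let $m=2$. By [13], $D_2$ can be computed over threshold quantizers. With $v=2(1-p)/p$, the divergence of the threshold $p$ is at most

$$pv-(1-p)\log(1-e^{-v})\le pv+(1-p)/v=2(1-p)+p/2\le2.$$

Thus $D_2=\nu=2$ and $\kappa=1$. Our results give

$$e_1(\alpha)=2\vee\frac2{\log(1/\alpha)},\qquad e_\infty(\alpha)=\frac2{1-\alpha}.$$

The functional forms of both bounds in [1] are therefore attained, one without feedback and one with it. At $\alpha=1/2$, the parallel, two-stage, and sequential exponents are approximately $2.885$, $3.490$, and $4$.

*Example 2:* Under both hypotheses, let a sensor observe a Gaussian shift model with probability $1-\epsilon$, and the source of Example 1, on a disjoint space, with probability $\epsilon$. The tail is regular with $\nu=2\epsilon$. By convexity and lower semicontinuity of divergence, each $D_k$ tends to its Gaussian value as $\epsilon\to0$, so $\kappa\to0$. For each $m$ and all small $\epsilon>0$, (1.2) is thus the exact exponent for every $r$ and $\alpha$. At each fixed level, it falls short of the sequential exponent by $\Theta(1/r)$.

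## VII. CONCLUDING REMARKS

The moment conditions under which feedback was known to be useless exclude a real phenomenon. When $P(X>t)$ is of order $1/t$, one message can carry a log-likelihood ratio of order $n$, at the cost of one symbol at every sensor that might send it. Feedback lets the system begin with low alarm heights, and stop paying that cost after an alarm occurs.

Three questions are not settled here. First, the constants $1/12$ and $1/4$ in Theorem 3 were chosen for ease of verification, and we do not know how far they can be raised; Appendix B shows that they cannot be raised to one. Second, for irregular tails our converses remain valid, but we do not claim that they are tight. Third, when $\nu>0$, we have not determined the exponent of systems that poll a sensor more than once.

## APPENDIX A

### Proof of Lemma 5

For $\sigma\ge0$, let $P_\sigma$ be the law obtained by tilting with $e^{-\sigma T}$. Under $P_\sigma$, the variable $T$ is compound Poisson, with the rate of jump $x$ multiplied by $e^{-\sigma x}$. Let $b_x$ be $x$ times this tilted rate, and let $\mu_\sigma=\sum_xb_x$. Let $Z$ have the conditional law of $\theta-T$ given $T<\theta$ under $P_\sigma$, and let $M_\sigma=E[Z]$. Differentiation in $\sigma$ gives

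$$\mu_\sigma'=-\sum_xxb_x,\qquad M_\sigma'=\operatorname{Var}Z\ge0,$$

$$\frac{d}{d\sigma}\log P_\sigma(T<\theta)=\mu_\sigma-\theta+M_\sigma=:d_\sigma.$$

We use the Poisson identity $E_\sigma[T\chi(T)]=\sum_xb_xE_\sigma[\chi(T+x)]$. The choice $\chi(t)=\mathbf 1\{t<\theta\}$ gives

$$d_\sigma=\sum_xb_xP(Z\le x)\ge0.$$

The choice $\chi(t)=(M_\sigma-\theta+t)\mathbf 1\{t<\theta\}$ gives

$$\begin{aligned}\operatorname{Var}Z&=\sum_xb_xE[M_\sigma-Z+x;\,Z>x]\\&=\sum_xxb_x-\sum_xb_xE[M_\sigma-Z+x;\,Z\le x]\\&\le-\mu_\sigma'-M_\sigma d_\sigma.\end{aligned}$$

Therefore $d_\sigma'\le-M_\sigma d_\sigma\le-Md_\sigma$. Since $P_\sigma(T<\theta)\to1$ as $\sigma\to\infty$,

$$-\log P(T<\theta)=\int_0^\infty d_\sigma\,d\sigma\le\frac{d_0}M=1-\frac{\theta-\mu}M.$$

The second assertion follows from $M\le\theta$. $\square$

### Proof of Lemma 6

Reducing all jumps larger than one to one leaves $(1-T)_+$ unchanged and does not increase the mean. We may therefore assume that no jump exceeds one.

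Let $T'$ be the sum of the jumps of size at most $1/2$, and let $a=E[T']$. Write the other jump sizes as $1-z_i$, with rates $\lambda_i$ and $0\le z_i<1/2$. Put

$$b=\sum_i\lambda_i(1-z_i),\qquad d=\sum_i\lambda_iz_i.$$

Then $a+b=\mu\le1/4$ and $d\le b$. Let $H(z)=E[(z-T')_+^{1/4}]$. Two large jumps make $T>1$, so

$$E[(1-T)_+^{1/4}]=e^{-b-d}\Big[H(1)+\sum_i\lambda_iH(z_i)\Big].$$

We must show that the bracket is at least $e^{d-a}$.

For all $t\ge0$, we have $(1-t)_+^{1/4}\ge(1-t)(1+3t/4)$. Since $E[T'^2]\le a/2+a^2$,

$$H(1)\ge1-\tfrac58a-\tfrac34a^2.$$

For $0\le t\le1/2$, we have $t^{1/4}\ge5t/3$. Hence $H(z_i)\ge\frac53(z_i-a)_+$. It is thus enough to prove that

$$1-\tfrac58a-\tfrac34a^2+\tfrac53\big((1-a)d-ab\big)_+\ge e^{d-a}. \tag{A.1}$$

Let $d_*=ab/(1-a)$. The left side of (A.1) minus the right side decreases in $d$ on $[0,d_*]$. It increases on $[d_*,b]$, because

$$e^{d-a}\le e^{1/4-2a}\le\tfrac53(1-a).$$

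We may therefore take $d=d_*$.

Put $x=3a/[4(1-a)]$. Then $a-d_*\ge x$ and $\frac34(a+a^2)\le x\le a$. Consequently,

$$e^{d_*-a}\le1-x+\frac{x^2}2\le1-\frac34a-\frac14a^2\le1-\frac58a-\frac34a^2,$$

where the last step uses $a\le1/4$. $\square$

## APPENDIX B

### A Counterexample to $e_r=E_r$ When $\nu=\Delta$

Take the source of Example 1 with $m=2$, so that $\kappa=1$. Fix $q,\lambda\in(0,1)$. For large $k$, put $x=\Delta q^k$ and $u=(2-\lambda)x$. We construct a system with $r=k+1$ stages whose first stage needs two alarms to close the gap.

The first group has stake $\lambda x$ and uses height $x$. Its number $J$ of alarms is asymptotically Poisson with mean $\lambda$. Apart from the errors in Lemma 2, the new gap is at most $(2-J)x$. If $J\ge2$, the remaining sensors use $g'$. Otherwise they run the $k$-stage scheme of Lemma 2 from the state $(\Delta-\lambda x,(2-J)x)$. By (4.2), the limiting probability of failure is at most

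$$\pi_k=e^{-\lambda}\big[V_k(\Delta-\lambda x,2x)+\lambda V_k(\Delta-\lambda x,x)\big].$$

As $k\to\infty$, for fixed $c>0$,

$$V_k(\Delta-\lambda x,cx)\sim e^{-k(1-q)}c^q,\qquad V_{k+1}(\Delta,u)\sim e^{-(k+1)(1-q)}\Big(\frac{2-\lambda}q\Big)^q.$$

Therefore

$$\log\frac{\pi_k}{V_{k+1}(\Delta,u)}\longrightarrow-\lambda+\log(1+\lambda2^{-q})-q\log\Big(1-\frac\lambda2\Big)+1-q+q\log q.$$

With $q=1-\epsilon$, the right side equals

$$-\tfrac12(1-\log2)\lambda\epsilon+O(\epsilon^2+\epsilon\lambda^2+\lambda^3).$$

This is negative if $\lambda=\epsilon^{2/3}$ and $\epsilon$ is small.

For every sufficiently large $r=k+1$, we can thus choose $\alpha$ with $\pi_k<\alpha<V_r(\Delta,u)$. By (2.1) and (4.1),

$$\underline e_r(\alpha)\ge D_2+u>E_r(\alpha).$$
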